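\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Cond}{Condition}
\renewcommand{\theCond}{\Alph{Cond}}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{{\mathbb Z^d}}
\newcommand{\DD}{\mathbb D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bbr}[1]{\llbracket #1\rrbracket}
\newcommand{\dd}{\,\mathrm d}

\title{The critical decay rate for kernel density estimators of linear random fields with arbitrary innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

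\begin{abstract}
We determine how fast the coefficients of a linear random field on $\Zd$ must decay for kernel density estimators to be asymptotically normal, whatever the law of the finite-variance innovations. If the coefficients are $O(|k|^{-3d/2})$, then the existence of a marginal density is enough. Asymptotic normality holds at almost every point, for arbitrary sampling sets and under the minimal bandwidth condition. The innovations may be discrete, and joint densities need not exist. No slower rate of decay suffices, even when the innovations have a continuous density. For every smaller exponent the estimator can be inconsistent, although the coefficients are summable and the marginal density is infinitely differentiable. The proof of normality combines Stein's method with a small ball inequality for pairs of linear forms.
\end{abstract}

\section{Introduction}

Consider a linear random field
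\begin{equation}\label{eq:X}
X_i=\sum_{k\in\Zd}a_k\epsilon_{i-k},\qquad i\in\Zd,
\end{equation}
where $\sum_k a_k^2<\infty$ and the innovations $\epsilon_j$ are i.i.d.\ with mean zero and finite variance. Suppose that $X_0$ has a density $p$ and that the field is observed on a set $\Lambda_n\subset\Zd$ of $N_n$ sites. The kernel estimator of $p$ is
\[
f_n(x)=\frac1{N_nb_n}\sum_{i\in\Lambda_n}K\Big(\frac{x-X_i}{b_n}\Big).
\]
Here $K$ is a Lipschitz probability density supported by $[-1,1]$, and
\begin{equation}\label{eq:bn}
b_n\to0\quad\text{and}\quad N_nb_n\to\infty .
\end{equation}
We write $|k|$ for the maximum norm and $\bbr{m,n}=\{m,\dots,n\}$.

The estimator goes back to Rosenblatt~\cite{Ros} and Parzen~\cite{Par}. For independent data, the minimal condition~\eqref{eq:bn} gives
\begin{equation}\label{eq:AN}
W_n(x):=(N_nb_n)^{1/2}\big(f_n(x)-\E f_n(x)\big)\Rightarrow\mathcal N(0,\sigma_x^2),\qquad \sigma_x^2=p(x)\int K^2,
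\end{equation}
at every Lebesgue point of $p$. Thus nothing is required of the data beyond the existence of the density to be estimated.

More is assumed in the literature on dependent data. Wu and Mielniczuk~\cite{WM} proved~\eqref{eq:AN} for causal linear processes ($d=1$) with $\sum|a_k|<\infty$ and a Lipschitz innovation density. Mixing random fields were treated by Tran~\cite{Tra}. For linear fields with $a_k=O(|k|^{-q})$, Hallin et al.~\cite{HLT1} needed $q>\max(d+3,2d+1/2)$ and a restriction on the bandwidth. El Machkouri~\cite{ElM} worked under~\eqref{eq:bn}, assuming $\sum|k|^{5d/2}|a_k|<\infty$. Wang and Woodroofe~\cite{WW} reached $q>3d/2$ for causal fields, with a restricted bandwidth. They asked whether their condition on the coefficients can be lowered to summability. Each of these theorems assumes smooth innovations or bounded densities for the pairs $(X_0,X_l)$. Such assumptions already exclude an autoregression driven by coin tosses.

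In~\cite{WW} the exponent $3d/2$ comes from an approximation by $m$-dependent fields, and it looks like a limitation of that method. We show that it is the exact threshold for the problem, once smoothness of the innovations is not assumed. If $a_k=O(|k|^{-3d/2})$, then~\eqref{eq:AN} holds at almost every $x$ whenever $p$ exists (Theorem~\ref{thm:1}). At any slower rate, $|W_n(x)|$ may tend to infinity along a subsequence for every $x$, even for a continuous innovation density (Theorem~\ref{thm:2}). For $q<3d/2$ the estimator of a $C^\infty$ density may vanish with probability tending to one (Theorem~\ref{thm:3}). Inconsistent kernel estimators were known for ergodic sequences (Gy\"orfi and Lugosi~\cite{GL}). Our examples are causal linear fields with summable coefficients, which are usually regarded as having short memory. To our knowledge, all three results are new also for $d=1$.

The threshold has a simple explanation. The terms of~\eqref{eq:X} with large coefficients can have a law that oscillates with a small wavelength $b$. Add a cube of side $m$ of tiny equal coefficients, whose contribution has standard deviation somewhat larger than $b$. This erases the oscillation from $p$. But the contribution varies slowly in space, so in a region much smaller than the cube it merely translates the oscillation. The estimator detects this if such a region puts many observations into a window of width $b$, that is, roughly, if $m^db\gg1$. The coefficients in the cube are then much larger than $m^{-3d/2}$.

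Our proof of~\eqref{eq:AN} uses Stein's method in the form of Bolthausen~\cite{Bol}, with a coupling obtained by resampling innovations (see Chen and R\"ollin~\cite{CR} for such couplings). It has two main ingredients. First, at the critical rate, the existence of $p$ rules out the oscillation described above (Proposition~\ref{prop:1}). Second, a small ball inequality replaces the missing joint densities (Lemma~\ref{lem:ball}). As in Kesten~\cite{Kes}, it combines information at a coarse and at a fine scale. Close returns are then excluded at almost every point, in the spirit of Collet's argument~\cite{Col} for dynamical systems.

Section~\ref{sec:main} states the results and Section~\ref{sec:ex} discusses them. Section~\ref{sec:clt} gives a general central limit theorem, which is applied in Section~\ref{sec:AN}. The counterexamples are built in Section~\ref{sec:counter}, and the remaining lemmas are proved in Section~\ref{sec:proofs}.

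\section{Assumptions and the main results}\label{sec:main}

There are two conditions. For $m>0$ set
\[
B_m=\Big(\sum_{|k|\ge m}a_k^2\Big)^{1/2}.
\]

\begin{Cond}\label{cond:A}
The law of $X_0$ has a density $p$.
\end{Cond}

\begin{Cond}\label{cond:B}
$B_m=O(m^{-d})$ as $m\to\infty$.
\end{Cond}

Condition~\ref{cond:B} holds if $a_k=O(|k|^{-3d/2})$, and also if $\sum|k|^d|a_k|<\infty$.

\begin{Thm}\label{thm:1}
Assume Conditions~\ref{cond:A} and~\ref{cond:B}.
\begin{itemize}
\item[(i)] There is a Lebesgue null set, depending only on the law of the field, such that for every $x$ outside it and all $K$, $\Lambda_n$ and $b_n$ satisfying~\eqref{eq:bn}, the convergence~\eqref{eq:AN} holds and $\E W_n(x)^2\to\sigma_x^2$.
\item[(ii)] If $\epsilon_0$ has a bounded density, the same conclusions hold at every Lebesgue point of $p$.
\end{itemize}
\end{Thm}

In the next two theorems $\Lambda_n=\bbr{1,n}^d$. A field is called causal if $a_k=0$ whenever $k$ has a negative coordinate. Let $\varphi$ be the standard normal density.

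\begin{Thm}\label{thm:2}
Fix $K$, a bandwidth sequence satisfying~\eqref{eq:bn}, and positive numbers $\omega_m\to\infty$. There is a causal linear field such that:
\begin{itemize}
\item[(i)] the coefficients are nonnegative and summable, $a_k\le\omega_{|k|}|k|^{-3d/2}$ for $k\ne0$, and $B_m\le\omega_mm^{-d}$ for all integers $m\geq1$;
\item[(ii)] the innovation density is even and continuous, and lies between $\varphi/2$ and $2\varphi$;
\item[(iii)] along a fixed subsequence, $|W_n(x)|\to\infty$ in probability for every $x\in\R$.
\end{itemize}
\end{Thm}

\begin{Thm}\label{thm:3}
Let $d/2<\beta<\gamma<d$ and $b_n=n^{-\gamma}$. There is a causal linear field with $\P(\epsilon_0=\pm1)=1/2$, with $0\le a_k=O(|k|^{-\beta-d/2})$ and with a $C^\infty$ marginal density, such that along a subsequence
\[
\inf_{x\in\R}\P\big(f_n(x)=0\big)\to1 .
\]
\end{Thm}

\begin{Rem}
In Theorem~\ref{thm:2} the bandwidth is given in advance, and it may be the usual $N_n^{-1/5}$. The marginal density is bounded, continuous and positive. The pairs $(X_0,X_l)$, $l\neq0$, have uniformly bounded densities, by the proof of Lemma~\ref{lem:bdd}. So the regularity assumptions of~\cite[Theorem 2]{ElM}, together with $\sum|a_k|<\infty$, do not imply~\eqref{eq:AN}. Likewise, `Lipschitz' cannot be replaced by `continuous' in the theorem of Wu and Mielniczuk.
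\end{Rem}

The letters $C$ and $c$ stand for positive constants that may vary between occurrences. Unless we say otherwise, they depend only on the field and on $K$.

\section{Examples and discussions}\label{sec:ex}

For polynomially decaying coefficients, normality and consistency have the same threshold.

\begin{Coro}\label{coro:1}
Let $q>d/2$, and consider all linear fields with $a_k=O(|k|^{-q})$ that have a marginal density. The following are equivalent.
\begin{itemize}
\item[(i)] $q\ge3d/2$.
\item[(ii)] For all these fields, \eqref{eq:bn} implies~\eqref{eq:AN} at almost every $x$.
\item[(iii)] For all these fields, \eqref{eq:bn} implies $\E\int|f_n-p|\to0$.
\end{itemize}
\end{Coro}

\begin{proof}
Theorem~\ref{thm:1} gives (i)$\Rightarrow$(ii). Since $\E f_n\to p$ almost everywhere, (ii) implies $f_n(x)\to p(x)$ in probability for almost every $x$. Hence $\E\int|f_n-p|=2\int\E(p-f_n)^+\to0$. If $q<3d/2$, then Theorem~\ref{thm:3} with $\beta>q-d/2$ contradicts (iii).
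\end{proof}

\begin{Example}
For causal fields with $a_k=O(|k|^{-q})$ and $b_n=n^{-\gamma}$, the conditions of~\cite{WW} are
\[
q>\frac{3d}2,\qquad\gamma<d\,\frac{q-d/2}{q+d/2},\qquad \E|\epsilon_0|^\alpha<\infty\ \text{ for some }\alpha>2,
\]
together with Lipschitz densities for the truncations of~\eqref{eq:X}, including $a_0\epsilon_0$. Theorem~\ref{thm:1}(ii) allows $q=3d/2$, all $\gamma\in(0,d)$, $\alpha=2$, noncausal fields and any bounded innovation density. For $L^1$-consistency, the result of Hallin et al.~\cite{HLT2}, which also covers nonlinear fields, requires $B_m=o(m^{-2d})$; see~\cite[Remark 2]{ElM}. By the proof above, Condition~\ref{cond:B} suffices.
\end{Example}

\begin{Example}
Let $d=1$, $X_i=\theta(X_{i-1}+\epsilon_i)$ and $\P(\epsilon_0=\pm1)=1/2$. The pair $(X_0,X_1)$ lives on two lines and has no density. Theorem~\ref{thm:1}(i) applies whenever $X_0$ has one, which is the case for almost every $\theta\in(1/2,1)$ by Solomyak~\cite{Sol}.

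This model also shows that the null set in Theorem~\ref{thm:1}(i) is needed. Take $\Lambda_n=\bbr{1,n}$, $x=1/3$ and $\theta=1/2$, so that $X_0$ is uniform on $[-1,1]$. With probability $1/4$, independently of $X_0$, one has $X_2-x=(X_0-x)/4$. The covariance of the summands $K((x-X_i)/b_n)$ at any lag $l\ge1$ is at least $-C(b_n^2\wedge2^{-l})$. Therefore
\[
\liminf_{n\to\infty}\E W_n(x)^2\ge\sigma_x^2+\frac14\int K(u)K(u/4)\dd u,
\]
although $p$ is constant near $x$.
\end{Example}

\begin{Rem}
The answer to the question in~\cite{WW} depends on the smoothness of the innovations. With a Lipschitz innovation density, as there, summability does suffice (Remark~\ref{rem:lip}). With a merely continuous one it does not. Our results are sharp in terms of the decay of $a_k$ or of $B_m$. For conditions of the form $\sum|k|^q|a_k|<\infty$, they show that $q\ge d$ suffices and $q<d/2$ does not. We do not settle the range in between.
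\end{Rem}

\section{A central limit theorem for sparse random fields}\label{sec:clt}

In this section $Y_{n,i}=F_n((\epsilon_{i+j})_{j\in\Zd})$, where the $F_n$ are uniformly bounded measurable functions. Given $D_n\subset\Zd$, let $Y_{n,l}^*$ be $Y_{n,l}$ with the innovations $\epsilon_j$, $j\in D_n$, replaced by independent copies. For $t=1,2$ put
\[
g_{n,i}^{(t)}=\E\big(Y_{n,i}^t\mid\epsilon_j:j\notin i+D_n\big).
\]

\begin{Thm}\label{thm:clt}
Suppose that $N_nb_n\to\infty$ and $\E Y_{n,0}^2/b_n\to\sigma^2$. Suppose also that for every $\eta>0$ the sets $D_n$ can be chosen so that
\begin{gather}
\sum_{l\in\Zd}\big|\Cov(g_{n,0}^{(t)},g_{n,l}^{(t)})\big|=o(b_n),\qquad t=1,2,\label{eq:S1}\\
\limsup_{n\to\infty}\frac1{b_n}\Big(\E|Y_{n,0}Y_{n,0}^*|+\sum_{l\ne0}\E\big|Y_{n,0}(Y_{n,l}-Y_{n,l}^*)\big|\Big)\le\eta.\label{eq:S2}
\end{gather}
Then $W_n=(N_nb_n)^{-1/2}\sum_{i\in\Lambda_n}(Y_{n,i}-\E Y_{n,i})$ satisfies $W_n\Rightarrow\mathcal N(0,\sigma^2)$ and $\E W_n^2\to\sigma^2$.
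\end{Thm}

\begin{proof}
By a diagonal choice of $D_n$ we may take $\eta=0$. We drop the index $n$. Let $G=(Nb)^{-1/2}\sum_{i\in\Lambda}(g^{(1)}_i-\E Y_i)$, so that $\|G\|_2\to0$ by~\eqref{eq:S1}.

Let $W^i$ be $W$ with the innovations in $i+D$ resampled. Given the innovations outside $i+D$, the variable $W^i$ is independent of $Y_i$ and has the same conditional law as $W$. So if $\psi'$ and $\psi''$ are bounded, then $\E[Y_i\psi(W^i)]=\E[g_i^{(1)}\psi(W)]$. Moreover,
\[
W^i=W-(Nb)^{-1/2}(Y_i+R_i),\qquad \max_i\E|Y_iR_i|=o(b),
\]
by~\eqref{eq:S2} and stationarity. As $\E|Y_0|^3=O(b)$, Taylor's formula gives
\begin{align}
\E[(W-G)\psi(W)]&=(Nb)^{-1/2}\sum_{i\in\Lambda}\E\big[Y_i(\psi(W)-\psi(W^i))\big]\notag\\
&=\E\Big[\psi'(W)\frac1{Nb}\sum_{i\in\Lambda}Y_i^2\Big]+o(1).\label{eq:stein}
\end{align}
The choice $\psi(w)=w$ shows that $\E W^2\to\sigma^2$.

By boundedness, \eqref{eq:S2} also holds for the field $Y_i^2$. The same argument then gives $\Var(\sum_iY_i^2)=O(Nb)$, so that $(Nb)^{-1}\sum_iY_i^2\to\sigma^2$ in $L^2$. Now take $\psi(w)=e^{\mathrm iuw}$ in~\eqref{eq:stein}. Since $W$ is bounded in $L^2$, the characteristic function $\chi$ of any subsequential limit satisfies $\chi'(u)=-\sigma^2u\chi(u)$. This identifies the limit.
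\end{proof}

We will check~\eqref{eq:S1} with a standard inequality. Let $G,G'$ be square integrable functions of the innovations, and let $G_j,G_j'$ be such functions that do not depend on $\epsilon_j$. Expanding in martingale differences along any enumeration of $\Zd$ gives
\begin{equation}\label{eq:cov}
|\Cov(G,G')|\le\sum_j\|G-G_j\|_2\,\|G'-G_j'\|_2 .
\end{equation}

\section{Asymptotic normality by resampling}\label{sec:AN}

We now prove Theorem~\ref{thm:1}. We may assume $\E\epsilon_0^2=1$. Condition~\ref{cond:B} gives $B_m\le Cm^{-d}$ for all $m>0$. Consequently, for $u>0$, $t\in\{1,2\}$ and $m\ge1$,
\begin{equation}\label{eq:coef}
\begin{gathered}
\#\{k:|a_k|>u\}\le Cu^{-2/3},\qquad\sum_k(|a_k|\wedge u)^t\le Cu^{t-2/3},\\
\sum_{|k|\ge m}|a_k|\le Cm^{-d/2}.
\end{gathered}
\end{equation}
The first bound follows by splitting at $|k|^d=u^{-2/3}$, and the second follows from the first. The third is the Cauchy--Schwarz inequality on dyadic shells.

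Introduce the maximal functions
\[
M_b(x)=\sup_{R\ge b}R^{-1}\P(|X_0-x|\le R),\qquad M(x)=\sup_{b>0}M_b(x).
\]
Then $M(x)<\infty$ at Lebesgue points of $p$, and $0<M_b(y)\le2M_b(x)$ when $|x-y|\le b$. Suppose that $U$ and $V$ are independent, $U+V$ has density $p$, and $s\ge b\vee\|V\|_2$. By Chebyshev's inequality,
\begin{equation}\label{eq:head}
\P(|U-x|\le R)\le\tfrac43\P(|X_0-x|\le R+2s)\le3M_b(x)(R+s),\qquad R\ge0.
\end{equation}

Let $\DD=\{1,1/2,1/4,\dots\}$. For $b,\delta\in\DD$ with $b\le\delta$, we resample the innovations in
\begin{equation}\label{eq:D}
D=\{j:|j|<\rho\ \text{ or }\ |a_{-j}|>b^{9/8}\},\qquad\rho=(\delta/b)^{1/d},
\end{equation}
and denote the resulting field by $X_l^*$. Write $X_0=U+V$ with $U=\sum_{j\in D}a_{-j}\epsilon_j$, so that $\|V\|_2\le Cb/\delta$. Set
\[
w_l=1\wedge\frac{|X_l-X_l^*|}b,\qquad\bar w_l=1\wedge\frac{\|X_l-X_l^*\|_2}b,
\]
let $I(X')$ be the indicator of $\{|X_0-x|\le b,\ |X'-x|\le b\}$, and put
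\[
\Theta(x,b,\delta)=\E I(X_0^*)+\sum_{l\ne0}\E\big[w_l\big(I(X_l)+I(X_l^*)\big)\big].
\]
We apply Theorem~\ref{thm:clt} to $Y_{n,i}=K((x-X_i)/b_n)$. The set $D_n$ is~\eqref{eq:D} for the $b\in\DD$ with $b/2<b_n\le b$.

\begin{Prop}\label{prop:1}
If $x$ is a Lebesgue point of $p$, then~\eqref{eq:S1} holds for every $\delta\in\DD$.
\end{Prop}

\begin{Prop}\label{prop:2}
For almost every $x$ there is $C_x<\infty$ such that
\[
\limsup_{\DD\ni b\to0}b^{-1}\Theta(x,b,\delta)\le C_x\delta^{1/6}\qquad\text{for all }\delta\in\DD.
\]
If $\epsilon_0$ has a bounded density, this holds for every $x$.
\end{Prop}

These propositions imply Theorem~\ref{thm:1}. Indeed, $\E Y_{n,0}^2/b_n\to\sigma_x^2$ at Lebesgue points, and the expression in parentheses in~\eqref{eq:S2} is at most $C\Theta(x,b,\delta)$.

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Here constants may depend on $x$ and $\delta$. Define measures on $\R$ by $\mu_n(A)=b_n^{-1}\P((x-U)/b_n\in A)$. By~\eqref{eq:head}, $\mu_n([-R,R])\le C(1+R)$. For a compactly supported Lipschitz function $\psi$, let $G_n^\psi(v)=\int\psi(y-v)\mu_n(\mathrm dy)$. Then, for all $v,h\in\R$,
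\begin{equation}\label{eq:G}
|G_n^\psi(v)|\le C_\psi(1+|v|),\qquad|G_n^\psi(v+h)-G_n^\psi(v)|\le C_\psi(1+|v|)|h|.
\end{equation}
(For $|h|>1$ the second bound follows from the first.) With $\psi=K^t$ we have $g^{(t)}_{n,0}=b_nG_n^\psi(V/b_n)$.

We first show that
\begin{equation}\label{eq:flat}
\Var G_n^\psi(V/b_n)\to0.
\end{equation}
Any subsequence has a further subsequence along which $\mu_n\to\mu$ vaguely and $\|V\|_2/b_n\to s\ge0$. The coefficients of $V/b_n$ are at most $2b^{1/8}$ in absolute value. So Lindeberg's theorem gives $V/b_n\Rightarrow\mathcal N(0,s^2)$, and the variables $(V/b_n)^2$ are uniformly integrable. By~\eqref{eq:G}, the functions $G_n^\psi$ converge locally uniformly. On the other hand,
\[
\E G_n^\psi(V/b_n)=b_n^{-1}\E\psi\big((x-X_0)/b_n\big)\to p(x)\int\psi .
\]
Hence the convolution of the tempered measure $\mu-p(x)\,\mathrm{Leb}$ with $\mathcal N(0,s^2)$ vanishes. The Fourier transform of a normal law has no zeros, so $\mu=p(x)\,\mathrm{Leb}$. Thus $G_n^\psi$ converges locally uniformly to a constant, and~\eqref{eq:flat} follows from uniform integrability.

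By~\eqref{eq:G}, replacing $\epsilon_j$ by $0$ changes $g_{n,0}^{(t)}$ by at most $C|a_{-j}|\ind_{\{|j|\ge\rho\}}$ in $L^2$. For $L\geq2$, \eqref{eq:cov} and~\eqref{eq:coef} therefore give
\[
\sum_{|l|\ge L\rho}|\Cov(g_{n,0}^{(t)},g_{n,l}^{(t)})|\le C\sum_{|k|\ge\rho}|a_k|\sum_{|k'|\ge L\rho/2}|a_{k'}|\le CL^{-d/2}b.
\]
The other lags contribute at most $C(L\rho)^d\Var g_{n,0}^{(t)}$, which is $o(b)$ by~\eqref{eq:flat}. Let $L\to\infty$.
\end{proof}

Proposition~\ref{prop:2} rests on three lemmas, which are proved in Section~\ref{sec:proofs}. For $l\ne0$ and $u>0$ put
\[
z_l(u)^2=\sum_k(|a_k|\wedge|a_{k+l}|)^2\,\ind_{\{|a_k|\vee|a_{k+l}|>u\}},\qquad\kappa_l(u)=1+(u|l|^d)^{-1/2},
\]
and let $r_l=|l|^{-9d/8}+z_l(|l|^{-9d/8})$. Both $z_l$ and $\kappa_l$ are nonincreasing. In particular, $z_l(b)\le r_l$ whenever $b\ge r_l$.

\begin{Lem}\label{lem:sum}
We have $\sum_{l\ne0}r_l\kappa_l(r_l)\log(2|l|)<\infty$. Moreover, for $\delta\in\DD$,
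\[
\limsup_{\DD\ni b\to0}\ b\sum_{l\ne0}\kappa_l(b)\bar w_l\le C\delta^{1/6}.
\]
\end{Lem}

\begin{Lem}\label{lem:ball}
Let $l\ne0$, let $b\ge r_l$ be real, let $D$ be any set of resampled sites, and let $X'$ be $X_l$ or $X_l^*$. Then
\begin{equation}\label{eq:ball1}
\int\frac{\E I(X')}{M_b(x)}\dd x\le C\kappa_l(b)b^2 .
\end{equation}
Furthermore, there is a function $e\ge0$ with $\int e\le C\kappa_l(b)\,b\,r_l$ such that, for all $x$,
\begin{equation}\label{eq:ball2}
\E[w_lI(X')]\le CM_b(x)^2\kappa_l(b)b^2\bar w_l+M_b(x)e(x).
\end{equation}
\end{Lem}

\begin{Lem}\label{lem:bdd}
Suppose that $\epsilon_0$ has a bounded density, that $b\le1$, and that $D$ contains a site $j_0$ maximizing $|a_{-j}|$. Then $\E I(X_0^*)\le Cb^2$ and
\[
\E\big[w_l\big(I(X_l)+I(X_l^*)\big)\big]\le C(1+|x|)b^2\bar w_l,\qquad l\neq0 .
\]
Condition~\ref{cond:B} is not needed here.
\end{Lem}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
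The second assertion follows from Lemmas~\ref{lem:sum} and~\ref{lem:bdd}. For the first, fix $\delta\in\DD$.

If $b\ge r_l$, then by~\eqref{eq:ball2} the $l$th term of $\Theta$ is at most
\[
CM(x)^2\kappa_l(b)b^2\bar w_l+M(x)e_{l,b}(x),\qquad\text{where }\int e_{l,b}\le Cb\,r_l\kappa_l(r_l).
\]
If $l=0$ or $b<r_l$, we use that $U$ is independent of $(V,X_l^*)$. By~\eqref{eq:head}, $\E I(X_l^*)\le M(x)e_{l,b}(x)$, where now
\[
e_{l,b}(x)=C\,\E\big[(b/\delta+|V|)\ind_{\{|X_l^*-x|\le b\}}\big],\qquad\int e_{l,b}\le Cb^2/\delta .
\]
At most $C\log(2|l|)$ values $b\in\DD$ satisfy $b\ge r_l$. So Lemma~\ref{lem:sum} gives
\[
\sum_{b\in\DD,\,b\le\delta}\ \frac1b\sum_l\int e_{l,b}\le \frac C\delta\Big(1+\sum_{l\ne0}r_l\kappa_l(r_l)\log(2|l|)\Big)<\infty .
\]
Hence $\sum_le_{l,b}(x)=o(b)$ for almost every $x$. By Lemma~\ref{lem:sum} again, the proposition will follow, with $C_x=CM(x)^2$, once we show that
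\begin{equation}\label{eq:short}
\sum_{l\neq0:\,r_l>b}\E I(X_l)=o(b)\quad\text{for almost every }x.
\end{equation}

First, $\P(X_0=X_l)=0$ for $l\ne0$. To see this, note that the coefficients $a_k-a_{k+l}$ of $X_0-X_l$ do not all vanish. By L\'evy's theorem~\cite{Lev}, a convergent series of independent variables has no atom if the product of their largest atoms is zero. This settles the case of infinitely many nonzero coefficients. In the other case $(a_k)$ itself has finite support, because it tends to zero along each line $k+\Z l$. Condition~\ref{cond:A} then forces $\epsilon_0$, and hence $X_0-X_l$, to have no atom.

Next, apply~\eqref{eq:ball1} with $b=3r_l$, keeping only those $x$ within $r_l$ of $X_0$. For them $M_{3r_l}(x)\le2M_{r_l}(X_0)$, and we obtain
\[
\E\big[\ind_{\{|X_0-X_l|\le2r_l\}}/M_{r_l}(X_0)\big]\le Cr_l\kappa_l(r_l).
\]
By Lemma~\ref{lem:sum} and dominated convergence, the variables
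\[
\Xi_\eta=\sum_{l\ne0}\ind_{\{|X_0-X_l|\le2(r_l\wedge\eta)\}}/M_{r_l}(X_0),\qquad\eta\in\DD,
\]
are integrable and $\E\Xi_\eta\downarrow0$ as $\eta\downarrow0$. So the measures $A\mapsto\E[\Xi_\eta;X_0\in A]$ have integrable densities $h_\eta$ that decrease to zero almost everywhere. If $|X_0-x|\le b<r_l$, then $M_{r_l}(X_0)\le2M(x)$. Thus for $b\le\eta$ the left-hand side of~\eqref{eq:short} is at most $2M(x)\int_{x-b}^{x+b}h_\eta$. Now~\eqref{eq:short} follows from Lebesgue's differentiation theorem, on letting $\eta\to0$.
\end{proof}

\begin{Rem}\label{rem:lip}
Suppose that $\epsilon_0$ has a Lipschitz density, and replace Condition~\ref{cond:B} by $\sum|a_k|<\infty$. Take $D_n=\{j_0\}$. Then $g_{n,0}^{(t)}$ is a $Cb_n$-Lipschitz function of $V$, so~\eqref{eq:S1} follows from~\eqref{eq:cov}. Also $b\sum_l\bar w_l\le C\sum_k(|a_k|\wedge b)\to0$, so~\eqref{eq:S2} follows from Lemma~\ref{lem:bdd}. Hence~\eqref{eq:AN} holds at every point.
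\end{Rem}

\section{Counterexamples}\label{sec:counter}

The field in Theorem~\ref{thm:2} is a limit of successive perturbations. Call a pair $(a,q)$ \emph{elementary} if $a$ is a nonnegative causal filter with finite support $F$ and $a_0=1$, and $q$ is an even, positive probability density in the Schwartz class.

Let $\mathcal V=\{a_k:k\in F\}$, $0<\eta<1/2$, $\theta=\eta/\#\mathcal V$ and $L\ge1$. The $n$th perturbation of $(a,q)$ has the innovation density
\[
q_n(y)=c_nq(y)\Big(1+\theta\sum_{\alpha\in\mathcal V}\cos(\alpha y/b_n)\Big),
\]
where the normalizing constants $c_n$ tend to $1$. Its filter is $a$ together with the coefficients $b_nm^{-d/2}$ on $\bbr{m+1,2m}^d$, where $m=\lceil(L/b_n)^{1/d}\rceil$. For large $n$ this pair is again elementary.

\begin{Lem}\label{lem:step}
Given $(a,q)$, $\eta$ and $R\ge1$, there is $L$ such that, for all large $n$, the $n$th perturbation satisfies $\sup_{|x|\le R}\P(|W_n(x)|\le R)\le1/R$.
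\end{Lem}

\begin{proof}
Constants may depend on $a,q,\eta,R$, but not on $L$ or $n$. Write $b=b_n$ and
\[
X_i=H_i+bT_i,\qquad H_i=\sum_{k\in F}a_k\epsilon_{i-k},\qquad T_i=m^{-d/2}\sum_{k\in\bbr{m+1,2m}^d}\epsilon_{i-k}.
\]
Let $h$ and $h_n$ be the densities of $H_0$ under $q$ and $q_n$. The function $h$ is positive, bounded and Lipschitz.

Let $\phi$ be the characteristic function of $q$. That of $h_n$ is a finite linear combination of the products
\[
\prod_{k\in F}\phi\big(a_k(t+\lambda_k/b)\big),\qquad a_k|\lambda_k|\in\mathcal V\cup\{0\}.
\]
If the $\lambda_k$ are not all equal, the product tends to zero in $L^1(\mathrm dt)$. If they all equal $\lambda\ne0$, then $|\lambda|\mathcal V\subset\mathcal V$, which forces $\lambda=\pm1$. Fourier inversion gives, uniformly in $y$,
\[
h_n(y)=h(y)\big(1+2(\theta/2)^{\#F}\cos(y/b)\big)+o(1).
\]
Take any sequence $x_n\in[-R,R]$, and put $Y_i=K((x_n-X_i)/b)$ and $g_i=\E(Y_i\mid T_i)$. Since $\int K(u)\cos u\dd u>0$, there are $c_0>0$ and nonrandom phases $\vartheta_n\in[0,2\pi]$ such that
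\begin{equation}\label{eq:ripple}
g_i/b=h(x_n-bT_i)\big(1+c_0\cos(\vartheta_n-T_i)\big)+o(1),
\end{equation}
with a uniform error. Decompose $W_n(x_n)=W'+W''$, where
\[
W'=(n^db)^{-1/2}\sum_{i\in\Lambda_n}(Y_i-g_i),\qquad W''=(n^db)^{-1/2}\sum_{i\in\Lambda_n}(g_i-\E g_i).
\]

Let $m\ge\max_{k\in F}|k|$. If $i-i'\notin F-F$ and the first coordinates satisfy $i_1\ge i_1'$, then $Y_{i'}-g_{i'}$ does not depend on the innovations in $i-F$. It is therefore orthogonal to $Y_i-g_i$. As $\E Y_i^2\le Cb$, we get $\|W'\|_2\le C$.

For $W''$, pass to a subsequence with $x_n\to x$ and $\vartheta_n\to\vartheta$. If $l/m\to u\in[-1,1]^d$, then $(T_0,T_l)$ converges in law to a centered Gaussian pair $(G,G')$. Its variances are $s^2=\int y^2q(y)\dd y$, and its covariance is $v(u)=s^2\prod_{\tau=1}^d(1-|u_\tau|)\ge0$. We have
\begin{align*}
\Cov\big(\cos(\vartheta-G),\cos(\vartheta-G')\big)&=e^{-s^2}\big[\cos^2\vartheta\,(\cosh v(u)-1)+\sin^2\vartheta\,\sinh v(u)\big]\\
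&\ge e^{-s^2}(\cosh v(u)-1).
\end{align*}
The field $(g_i)$ is $m$-dependent, $m/n\to0$ and $bm^d\to L$. By~\eqref{eq:ripple} and bounded convergence, $\Var W''$ therefore tends to a limit that is at least
\[
Lc_0^2h(x)^2e^{-s^2}\int_{[-1,1]^d}(\cosh v(u)-1)\dd u\ge cL .
\]
Group the terms of $W''$ into cubes of side $m$. For fixed $L$ there are $O(n^db)$ groups. Each is bounded by $O((n^db)^{-1/2})$, and they form a field with a bounded range of dependence. So all cumulants of $W''$ of order at least three tend to zero, and $W''$ is asymptotically normal. Consequently,
\begin{align*}
\limsup_n\P(|W_n(x_n)|\le R)&\le\limsup_n\big[\P(|W'|>L^{1/4})+\P(|W''|\le R+L^{1/4})\big]\\
&\le CL^{-1/4}.
\end{align*}
This is less than $1/R$ for large $L$, and the sequence $x_n$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Start with $a_k=\ind_{\{k=0\}}$ and $q=\varphi$. At stage $r=1,2,\dots$, apply Lemma~\ref{lem:step} to the current pair, with $R=r$ and some $\eta_r\le2^{-r-3}$. Since $b_nm^d\to L$ and $\omega_j\to\infty$, we can take $n=n_r>n_{r-1}$ so large that, in addition:
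\begin{itemize}
\item $|q_n/q-1|\le2\eta_r$, and the new coefficients have sum $b_nm^{d/2}\le\eta_r$;
\item the new coefficients lie outside $F$ and satisfy $a_k\le\omega_{|k|}|k|^{-3d/2}$;
\item their $\ell^2$-norm $b_n$ is at most $2^{-r}\omega_jj^{-d}$ for all $1\le j\le2m$.
\end{itemize}
The filters converge in $\ell^1$, and the ratios of the densities to $\varphi$ converge uniformly. The limit satisfies (i) and (ii).

Put $\bar\eta_r=\sum_{r'>r}\eta_{r'}$. The innovations of stage $r$ and of the limit can be coupled at $L^1$-distance at most $C\bar\eta_r$, and so can the variables $X_i$. Since $K$ is Lipschitz, the two versions of $W_{n_r}(x)$ are within $C_r\bar\eta_r$ in $L^1$, where $C_r$ depends only on $n_r$ and $K$. Choose the later $\eta_{r'}$ so small that $C_r\bar\eta_r\le1/r$. This puts only finitely many restrictions on each $\eta_{r'}$. The limit field then satisfies $\P(|W_{n_r}(x)|\le r-1)\le2/r$ for $|x|\le r$, which proves (iii).
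\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $q=\beta+d/2$. Take $\eta>0$ so small that $\lambda=q/(\beta+\eta)$ satisfies $\lambda\beta\ge\beta+2\eta$, and that $\gamma(1-4\eta)>\beta+2\eta$. Put
\[
h_j=2^{-\lfloor\lambda^j\rfloor},\qquad m_j=\lceil h_j^{-1/q}\rceil,\qquad j\ge j_0,
\]
where $j_0$ is so large that $m_{j+1}>2m_j$ for all $j\ge j_0$. Let $a_k=h_j$ on $\bbr{m_j+1,2m_j}^d$, and $a_k=0$ outside these cubes. Then $a_k=O(|k|^{-q})$. Write $X_i=\sum_jT_i^{j}$, where $T_i^j$ is the contribution of the $j$th cube. We have
\[
\|T_0^j\|_2\asymp m_j^{-\beta},\qquad h_{j-1}\asymp m_j^{-\beta-\eta},\qquad m_{j+1}\asymp m_j^\lambda .
\]
If $1/h_{j-1}\le|t|\le1/h_j$, then
\[
|\E e^{\mathrm itX_0}|\le|\cos(h_jt)|^{m_j^d}\le\exp(-cm_j^{2\eta})\le\exp(-c|t|^{2\eta/q}).
\]
Hence $X_0$ has a $C^\infty$ density. It has compact support because $q>d$.

Let $n=\lfloor m_j^{1-4\eta}\rfloor$ and $e_j=m_j^{-\beta-3\eta/2}$, so that $b_n\le e_j$ for large $j$. The cubes before the $j$th contribute an element of $h_{j-1}\Z$. Thus
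\[
X_i\in T_0^j+E_i+h_{j-1}\Z,\qquad E_i=T_i^j-T_0^j+\sum_{j'>j}T_i^{j'}.
\]
For $i\in\bbr{0,n}^d$,
\[
\|E_i\|_2\le Cm_j^{-\beta}(n/m_j)^{1/2}+Cm_j^{-\lambda\beta}\le Cm_j^{-\beta-2\eta}.
\]
By Hoeffding's inequality, $\max_i|E_i|\le e_j$ with probability tending to one. On that event, $f_n(x)>0$ implies that $x-X_0$ is within $3e_j$ of $h_{j-1}\Z$. Since $p$ is bounded and compactly supported, this has probability at most $Ce_j/h_{j-1}\le Cm_j^{-\eta/2}$, uniformly in $x$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
For every $k$,
\[
\sum_{k'}(|a_k|\wedge|a_{k'}|)^2\ind_{\{|a_k|\vee|a_{k'}|>u\}}\le Ca_k^2u^{-2/3}.
\]
This follows from the first bound in~\eqref{eq:coef} when $|a_k|\le u$, and from the second when $|a_k|>u$. If $|k-k'|\ge R$, then one of $k,k'$ has norm at least $R/2$. Hence
\[
\sum_{|l|\ge R}z_l(u)^2\le Cu^{-2/3}B_{R/2}^2\le Cu^{-2/3}R^{-2d}.
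\]
Taking $u=(2R)^{-9d/8}$ gives $\sum_{R\le|l|<2R}r_l^2\le CR^{-5d/4}$. By the Cauchy--Schwarz inequality, the sums of $r_l$ and of $(r_l|l|^{-d})^{1/2}$ over this shell are $O(R^{-d/8})$ and $O(R^{-d/16})$. Summing over dyadic $R$ proves the first claim.

For the second claim, let $D'=\{j\in D:|j|\ge\rho\}$. Then $\#D'\le B_\rho^2b^{-9/4}\le C\delta^{-2}b^{-1/4}$, and
\[
b\bar w_l\le\sqrt2\Big(\sum_{|j|<\rho}a_{l-j}^2\Big)^{1/2}+\sqrt2\sum_{j\in D'}(|a_{l-j}|\wedge b).
\]
By~\eqref{eq:coef}, the sum of the last term over all $l$ is $O(\delta^{-2}b^{1/12})$. For $R\ge2\rho$, the sum of the first term over $R\le|l|<2R$ is at most
\[
C(R^d\rho^dB_{R/2}^2)^{1/2}\le C(\rho/R)^{d/2}.
\]
Let $m=2(\delta^{1/3}/b)^{1/d}\ge2\rho$. We obtain $b\sum_{|l|\ge m}\bar w_l\le C\delta^{1/3}+o(1)$, and $\kappa_l(b)\le2\delta^{-1/6}$ for these $l$. Finally,
\[
b\sum_{0<|l|<m}\kappa_l(b)\le C\big(bm^d+(bm^d)^{1/2}\big)\le C\delta^{1/6}.\qedhere
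\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
List the innovations and their copies as one i.i.d.\ family $(\zeta_j)$. Let $\Delta=X_l-X_l^*$ if $X'=X_l$, and $\Delta=X_l^*-X_l$ otherwise. Write
\[
X_0=\sum_j\alpha_j\zeta_j,\qquad X'=\sum_j\alpha_j'\zeta_j,\qquad\Delta=\sum_j\gamma_j\zeta_j .
\]
Note that $\alpha_j'\in\{0,\gamma_j\}$ whenever $\gamma_j\ne0$. Let $J=\{j:|\alpha_j|\vee|\alpha_j'|\le b\}$. Split the other indices into $F$, where $|\alpha_j|\ge|\alpha_j'|$, and the remainder $F'$. Summing over $F$, $F'$ and $J$ in turn gives three independent vectors:
\[
(X_0,X')=(H,S)+(S',H')+(T,T').
\]
By the definition of $z_l$,
\begin{equation}\label{eq:SS}
\|S\|_2^2+\|S'\|_2^2\le z_l(b)^2\le r_l^2\le b^2.
\end{equation}

\emph{Step 1: nondegeneracy.} Let $v_j=(\alpha_j,\alpha_j')^\top$ and $\Sigma=b^2\mathrm{Id}+\sum_{j\in J}v_jv_j^\top$. Denote the eigenvalues of $\Sigma$ by $\sigma^2\ge\tau^2\ge b^2$. We claim that
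\begin{equation}\label{eq:kappa}
\sigma/\tau\le C\kappa,\qquad\text{where }\kappa=\kappa_l(b).
\end{equation}
Put $\tilde a_k=|a_k|\ind_{\{|a_k|\le b\}}$, $s=\|\tilde a\|_{\ell^2}$ and $s_l=\|\tilde a-\tilde a_{\cdot+l}\|_{\ell^2}$. By~\eqref{eq:SS}, the diagonal entries of $\Sigma$ lie in $[s^2,s^2+b^2]$. The off-diagonal entry is at most $\sum_k\tilde a_k\tilde a_{k+l}=s^2-s_l^2/2$ in absolute value. Thus $\sigma^2\le b^2+2s^2$ and $\tau^2\ge s_l^2/2$.

If $s\le b$, then~\eqref{eq:kappa} is clear. Otherwise, for every integer $\nu\ge1$, the triangle inequality and restriction to $|k|<\nu|l|/2$ give
\[
\nu s_l\ge\|\tilde a-\tilde a_{\cdot+\nu l}\|_{\ell^2}\ge s-2B_{\nu|l|/2}.
\]
By Condition~\ref{cond:B}, the right-hand side is at least $s/2$ for some $\nu\le C(1+|l|^{-d}/s)$. Hence $\sigma/\tau\le C\min(s/b,\,1+|l|^{-d}/s)\le C\kappa$.

\emph{Step 2: four smoothing blocks.} The matrices $v_jv_j^\top$, $j\in J$, have norm at most $2b^2$ and lie in a space of dimension three. An extreme point of the compact convex set
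\[
\Big\{\theta\in[0,1]^J:\ \sum_{j\in J}(\theta_j-\tfrac12)v_jv_j^\top=0\Big\}
\]
has at most three coordinates in $(0,1)$. Rounding them splits $J$ into two parts, each of whose matrix sums is within $6b^2$ of half the total. Splitting both parts again gives $J_1,\dots,J_4$, whose sums are within $9b^2$ of a quarter of the total. In particular, $b^2\mathrm{Id}+\sum_{J_k}v_jv_j^\top\ge\Sigma/37$.

Let $\xi_k=(T_k,T_k')$ be the part of $(T,T')$ indexed by $J_k$. Choose $c\in(0,1]$ such that $|\E e^{\mathrm iu\epsilon_0}|\le e^{-u^2/4}$ for $|u|\le2c$. Esseen's concentration inequality (see~\cite[Lemma 7.17]{TV}) states that
\[
\sup_{y\in\R^2}\P(|\xi_k-y|\le\beta)\le C\beta^2\int_{|t|\le c/\beta}|\E e^{\mathrm it\cdot\xi_k}|\dd t .
\]
For $\beta\ge b$ the integrand is at most $\exp(-\sum_{J_k}(t\cdot v_j)^2/4)$. A Gaussian integral and~\eqref{eq:kappa} then yield
\begin{equation}\label{eq:Q}
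\sup_y\P(|\xi_k-y|\le\beta)\le\frac{C\beta^2}{(\beta+\sigma)(\beta+\tau)}\le\frac{C\kappa\beta^2}{(\beta+\sigma)^2}.
\end{equation}

\emph{Step 3: a weighted bound.} Let
\[
A(\beta)=\{|H+T-x|\le\beta,\ |H'+T'-x|\le\beta\}.
\]
On $A(\beta)$ there are $k_1,k_2\in\{1,\dots,4\}$ for which the event
\[
A_{k_1k_2}(\beta)=\{|H-x|\le\beta+4|T_{k_1}|,\ |H'-x|\le\beta+4|T'_{k_2}|\}
\]
occurs. Suppose that $w\ge0$ and $\beta\ge b$ are random, and depend only on the $\zeta_j$ in one of the sets $F,F',J_1,\dots,J_4$. For each $k_1,k_2$, one of the four blocks is involved in none of $w$, $\beta$ and $A_{k_1k_2}(\beta)$. Integrating over that block first and using~\eqref{eq:Q}, we get
\begin{equation}\label{eq:master}
\E[w\ind_{A(\beta)}]\le C\kappa\sum_{k_1,k_2}\E\Big[\frac{w\beta^2}{(\beta+\sigma)^2}\ind_{A_{k_1k_2}(\beta)}\Big].
\end{equation}
By~\eqref{eq:SS}, both $\|X_0-H\|_2$ and $\|X'-H'\|_2$ are at most $\sigma$. So by~\eqref{eq:head}, each of $\P(|H-x|\le R)$ and $\P(|H'-x|\le R)$ is at most $3M_b(x)(R+\sigma)$.

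We draw two consequences. Suppose first that $w$ and $\beta$ depend only on $F$, and not on $x$. In~\eqref{eq:master} integrate over $H'$, divide by $M_b(x)$, and integrate over $x$. Since $\|T_k\|_2,\|T_k'\|_2\le\sigma$, this gives
\begin{equation}\label{eq:one}
\int\frac{\E[w\ind_{A(\beta)}]}{M_b(x)}\dd x\le C\kappa\,\E[w\beta^2].
\end{equation}
By symmetry, the same holds with $F'$ in place of $F$. Suppose next that $w$ depends only on one block $J_k$ and that $\beta=2b$. Integrating over $H$ and $H'$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:two}
\E[w\ind_{A(2b)}]\le C\kappa M_b(x)^2b^2\max_{k_2}\big\|w(1+|T'_{k_2}|/\sigma)\big\|_2 .
\end{equation}

\emph{Step 4: conclusion.} Since $I(X')\le\ind_{A(b+|S|)}+\ind_{A(b+|S'|)}$, the bound~\eqref{eq:ball1} follows from~\eqref{eq:one} and~\eqref{eq:SS}.

For~\eqref{eq:ball2}, put $Z'=|S'|$. If $\|\Delta\|_2>b$, put $Z=|S|$ and $w=1$. If $\|\Delta\|_2\le b$, then all $|\gamma_j|\le b$. So $\gamma_j=0$ on $F'$, and we may split $\Delta=\Delta_F+\Delta_J$. Here $\|\Delta_F\|_2\le z_l(b)$, because $|\gamma_j|\le b<|\alpha_j|$ on $F$. In this case put $Z=|S|+|\Delta_F|$ and $w=1\wedge(|\Delta_J|/b)$. In both cases, by considering $Z\vee Z'>b$ and $Z\vee Z'\le b$ separately, we find
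\[
w_lI(X')\le\Big(1\wedge\frac Zb\Big)\ind_{A(b+Z)}+\Big(1\wedge\frac{Z'}b\Big)\ind_{A(b+Z')}+w\ind_{A(2b)}.
\]
Let $M_b(x)e(x)$ be the expectation of the first two terms. By~\eqref{eq:one},
\[
\int e\le C\kappa\,\E\big[bZ+Z^2+bZ'+Z'^2\big]\le C\kappa\,b\,r_l .
\]

It remains to bound the third term. If $\|\Delta\|_2>b$, apply~\eqref{eq:two} with $w=1$. Otherwise split $\Delta_J$ into eight linear forms $\Gamma$, according to the block containing $j$ and to whether $\alpha_j'=0$. Then $w\le\sum_\Gamma1\wedge(|\Gamma|/b)$. For each $\Gamma$ and $k_2$, one of $T'_{k_2}$ and $T'_{k_2}-\Gamma$ is independent of $\Gamma$ and has $L^2$-norm at most $\sigma$. Therefore
\[
\Big\|\Big(1\wedge\frac{|\Gamma|}b\Big)\Big(1+\frac{|T'_{k_2}|}\sigma\Big)\Big\|_2\le\frac{2\|\Gamma\|_2}b+\frac{\|\Gamma\|_2}\sigma\le3\bar w_l,
\]
and~\eqref{eq:two} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bdd}]
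Let $X'$ be $X_l$ with $l\ne0$, or $X_l^*$ with any $l$. We claim that two of the independent variables, say $\zeta,\zeta'$, can be chosen so that
\[
(X_0,X')^\top=\mathsf A\,(\zeta,\zeta')^\top+\xi,\qquad|\det\mathsf A|\ge c,
\]
where $\xi$ depends only on the others.

For $X_l^*$, take $\epsilon_{j_0}$, which does not occur in $X_l^*$, and a variable carrying the coefficient $a_{-j_0}$ in $X_l^*$. The determinant is $a_{-j_0}^2$. For $X_l$ with $|l|$ large, take $\epsilon_{j_0}$ and $\epsilon_{j_0+l}$. The determinant then tends to $a_{-j_0}^2$ as $|l|\to\infty$. For the finitely many other $l$, use that a nonzero square summable sequence is not proportional to a translate of itself.

Given the other variables, $(X_0,X')$ thus has a density bounded by $C$, and the conditional expectation of $I(X')$ is at most $Cb^2$. When $I(X')=1$, we have $|\zeta|+|\zeta'|\le C(1+|x|+|\xi|)$, and hence
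\[
|X_l-X_l^*|\le|\Delta^-|+C\|X_l-X_l^*\|_2(1+|x|+|\xi|),
\]
where $\Delta^-$ is $X_l-X_l^*$ without its terms in $\zeta,\zeta'$. The right-hand side depends only on the other variables, and its mean is at most $C(1+|x|)\|X_l-X_l^*\|_2$. The lemma follows.
\end{proof}

\end{document}
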